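# Sharp noise thresholds for multi-way matching by permutation synchronization

Claude

*Autonomous unpublished manuscript*

## Abstract

Permutation synchronization recovers the correspondences among $m$ sets of $n$ objects from noisy pairwise comparisons. For Gaussian noise of variance $\eta^2$, Pachauri, Kondor and Singh argued heuristically that recovery is exact up to about $\eta^2=m/n$. We prove that, however $m$ and $n$ grow, the sharp threshold is $(m-1)/(2\log(mn^2))$. We reach it in polynomial time whenever it lies below $m/n$, and also whenever $m$ is bounded. For $m\ge n^{1+c}$, we achieve exact recovery in polynomial time up to $m/\max\{n,2\log m\}$, and show that beyond this level either all estimators or all low-degree polynomials fail.

## 1 Introduction

Tracking $n$ landmarks through $m$ images requires $\binom m2$ matchings that agree with one another. Pachauri, Kondor and Singh [1] proposed to find them jointly, from the leading eigenvectors of the matrix of pairwise scores. Under additive Gaussian noise of variance $\eta^2$, their condition for exact recovery is
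$$\eta^2<\frac{m/n}{1+4n/m}.\tag{1}$$
They also identify the eigenvalue transition $\eta^2=m/n$ [2] as the limit of recovery. Their derivation conjectures an independence property and discards second order terms.

At present, rigorous guarantees cover only part of this range. Ling's blockwise bounds [3] apply when $\eta^2\le cm/(n+\log m)$ for a small constant $c$. Gao and Zhang [4] and Nguyen and Zhang [5] obtain the optimal error exponent, and hence the threshold $m/(2\log m)$ for fixed $n$, under conditions that require at least $m/(n\eta^2)\to\infty$. For $m=2$ the threshold is $1/(4\log n)$ [6]. Noise that corrupts whole permutations is treated in [3, 7].

In this paper we find the sharp threshold for all $m$ and $n$. It shows that (1) is not sufficient when $n\le(2-c)\log m$, while for $n\gg\log m$ recovery is possible far beyond $m/n$. Our algorithm runs in polynomial time up to the smaller of the threshold and $m/n$, with the sharp constant in both. When $m=O(n)$ it passes $m/n$ in polynomial time, and when $m$ is bounded it reaches the threshold itself.

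The closest results concern other models. Chen and Xu [8] locate the limits of recovering many planted submatrices up to constants. For matching noisy feature vectors, Even, Giraud and Verzelen [9] prove low-degree bounds up to logarithmic factors. In that setting Wang and Hu [10] find the sharp statistical threshold for weak correlations and $\log m=o(\log n)$, and ask whether the linear programming relaxation attains it. We answer the corresponding question in the present model. Sharp low-degree evidence for the spectral barrier is known for block models [11, 12] and orthogonal synchronization [13], and [12] shows that the barrier can be crossed when there are many communities. We borrow the enumeration of seeds from [14], the withholding of data for a final vote from [15], and the cumulant method from [16].

## 2 Synchronizing permutations under Gaussian noise

Let $X_1,\dots,X_m$ be sets of $n$ objects, with $m,n\ge2$. Unknown permutations $\sigma_i\in\mathbb S_n$ define the matchings $\tau_{ji}=\sigma_j\sigma_i^{-1}$. For $i<j$ we observe
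$$T_{ji}=P(\tau_{ji})+\eta Z_{ji},\qquad T_{ij}=T_{ji}^\top,$$
where $P(\cdot)$ is the permutation matrix and the noise entries are independent standard Gaussians. *Exact recovery* means finding every $\tau_{ji}$. Limits are taken along arbitrary sequences with $mn\to\infty$, and "whp" means with probability tending to one. Set
$$\Lambda=\log(mn^2),\qquad \eta_*^2=\frac{m-1}{2\Lambda},\qquad H=\eta^2\log\Big(2+\frac{n\eta^2}{m}\Big),$$
and fix $\epsilon\in(0,1)$.

**Theorem 1.** *Maximum likelihood achieves exact recovery whp if*
$$\eta^2\le(1-\epsilon)\eta_*^2.\tag{2}$$
*If $\eta^2\ge(1+\epsilon)\eta_*^2$ and the $\sigma_i$ are independent and uniform, every estimator fails whp.*

**Theorem 2.** *Under (2), Algorithm 1 below achieves exact recovery whp, in time $(mn)^{C_\epsilon}n^{C_\epsilon H}$. If also $\eta^2\le(1-\epsilon)m/n$, its running time is $(mn)^{C_\epsilon}$.*

As usual, we disregard numerical precision in linear programs and eigenvector computations. The exponent $H$ is bounded if $m$ is bounded and (2) holds. It is also bounded if $\eta^2\le K/\log(2+n/m)$ for any constant $K$. For example, when $m=n$ every constant noise level is handled in polynomial time, whereas (1) requires $\eta^2<1/5$.

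**Theorem 3.** *There is an absolute constant $C$ with the following property. Let the $\sigma_i$ be independent and uniform, and suppose that*
$$\theta:=\frac{m}{(n-1)\eta^2}<1,\qquad B:=(1-\theta)^3\eta^2\ge(2D)^C .$$
*Then every matrix $\Phi$ of polynomials of degree at most $D$ in the observations satisfies*
$$\mathbb E\|\Phi-P(\tau_{21})\|_{\rm F}^2\ge n-1-C/B .$$

The constant guess with all entries $1/n$ has error $n-1$, so for large $B$ such polynomials learn essentially nothing.

**Corollary 1.** *Let $m\ge n^{1+c}$ for a fixed $c>0$, and put $\eta_0^2=m/\max\{n,2\log m\}$. If $\eta^2\le(1-\epsilon)\eta_0^2$, exact recovery is possible in polynomial time. If $\eta^2\ge(1+\epsilon)\eta_0^2$, it is impossible for $n\le2\log m$, while for $n>2\log m$ polynomials of degree $m^{c'}$ have error at least $n-1-o(1)$, for some $c'>0$.*

**Proof.** We have $\min\{m/n,\eta_*^2\}=(1+o(1))\eta_0^2$, so Theorem 2 gives the first claim. For $n\le2\log m$ we have $\eta_*\le\eta_0$, and Theorem 1 applies. In the last case $n\to\infty$, $\theta$ stays bounded away from $1$, and $\eta^2\ge m^{c/(1+c)}$, so Theorem 3 applies. ■

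### 2.1 Tracks and their weights

Give object $\sigma_i(a)$ of $X_i$ the hidden *label* $a$. A pair of objects from different sets is *true* if their labels agree and *false* otherwise, so that $T_{uv}=\mathbf 1\{uv\text{ true}\}+\eta Z_{uv}$.

A *track* $S$ contains one object from each set, and has weight $w(S)=\sum_{\{u,v\}\subset S}T_{uv}$. The true track $S_a^*$ consists of the objects labeled $a$. Maximum likelihood selects the partition into tracks of largest total weight.

Let $f(S)$ be the number of false pairs in $S$, and let $d(S)=m-\max_a|S\cap S_a^*|$. Every object of $S$ lies in at least $d(S)$ false pairs, and some $d(S)$ objects meet all the false pairs. Hence $md/2\le f\le md$.

**Proposition 1.** *Assume (2) and let $\zeta=\sqrt{2/m+2/\Lambda}$. Whp, every track satisfies*
$$\frac\epsilon4\,m\,d(S)-\zeta m^2\le\binom m2-w(S)\le2m\,d(S)+\zeta m^2 .$$

**Proof.** At most $n\binom md n^d$ tracks have $d(S)=d$. By a union bound, outside an event of probability $2/(mn)$ the total noise on the false pairs of every track has absolute value at most
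$$\eta\sqrt{2f\,(d\log n+m+\Lambda)}\le\sqrt{1-\epsilon}\,f+\eta m\sqrt{m+\Lambda}.$$
Here we used $\eta^2\le(1-\epsilon)m/(4\log n)$ and $md/2\le f$.

The true tracks have at most $n2^m$ subsets $U$. Outside another event of probability $2/(mn)$, the total noise within each has absolute value at most $\eta|U|\sqrt{m+\Lambda}$. The true pairs of any track therefore carry noise at most $\eta m\sqrt{m+\Lambda}\le\zeta m^2/2$. Since $\mathbb Ew(S)=\binom m2-f$, the claim follows. ■

### 2.2 The algorithm

For few sets we use the linear relaxation
$$\text{maximize }\sum_Sx_S\,w(S)\quad\text{subject to}\quad x\ge0,\quad\sum_{S\ni v}x_S=1\ \text{ for every object }v.\tag{3}$$

For many sets we first compute a *$\delta$-draft*. This is a list of $n$ tracks, not necessarily disjoint, that can be indexed as $S_1,\dots,S_n$ with $|S_a\cap S_a^*|\ge(1-\delta)m$ for every $a$. Below, $\delta=1/\lceil13/\epsilon\rceil$, and $m_0\ge1/\delta$ is a sufficiently large constant depending on $\epsilon$.

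**Algorithm 1**

```
Input: the blocks T_ij, the noise level η, the margin ε
if m ≤ m0 then return the solution of (3)
Split the m sets into 1/δ folds of nearly equal size
for each fold J do
    Compute a δ-draft of the instance with the sets in J removed:
        by eigenvectors (Section 3.2) if m ≥ n and η² ≤ (1−ε)m/n,
        by seeds (Section 3.3) otherwise
    for each set X_i in J do
        Match X_i to the draft tracks by linear assignment, where
        object u and track S have score Σ_{v∈S} T_uv
Identify tracks of different drafts that share more than m/2 objects
Output: the resulting matchings
```

## 3 Analysis of the algorithm

### 3.1 The linear relaxation

A competitor that disturbs $r$ labels has about $\log(n/r)$ units of entropy per label for choosing them, and $\log r$ for each reattachment. For integer competitors this tradeoff is used in [6, 10]. A fractional competitor may involve many values of $r$ at once, and its tracks may share noise variables. We handle both difficulties by charging the noise to individual objects.

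**Proposition 2.** *For fixed $m$, under (2), whp the true partition is the unique solution of (3).*

**Proof.** Choose $\gamma\in(0,1)$ with $(1-\epsilon)(1+\gamma)^3<\beta:=1-\gamma$, and let $L=(1+\gamma)\log n$. Constants in this proof may depend on $m$ and $\gamma$.

*Step 1: charges.* Fix an ordering of the labels, and call the position of an object's label its *rank*. Order the objects by rank, breaking ties by set index.

A *partial track* $U$ is a nonempty subset of a track. Let $Q(U)=\frac12\sum Z_{uv}^2$, summed over the false pairs in $U$. Let $h(U)$ be the sum of $\log r$ over the distinct ranks $r$ in $U$, omitting the largest. Define the charges $g_v$ recursively by
$$e^{g_v}=\sum_{U\text{ with last object }v}\exp\Big(\beta Q(U)-h(U)-\sum_{u\in U\setminus\{v\}}g_u\Big).\tag{4}$$
The term $U=\{v\}$ shows that $g_v\ge0$. Each term is at most the sum, so every track satisfies
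$$\beta Q(S)\le h(S)+\sum_{v\in S}g_v.\tag{5}$$

Condition on the noise among the objects preceding $v$, and write $U=U'\cup\{v\}$. The new pairs contribute a factor of mean at most $\gamma^{-m/2}$. If $U'$ ends in $u$, then $h(U)-h(U')$ is $0$ when $u$ and $v$ have the same rank, and $\log\operatorname{rank}(u)$ otherwise. By (4), the quantities $\exp(\beta Q(U')-h(U')-\sum_{u'\in U'}g_{u'})$ sum to $1$ over all $U'$ ending in $u$. The conditional mean of $e^{g_v}$ is therefore at most
$$\gamma^{-m/2}\Big(m+m\sum_{r\le n}\frac1r\Big)\le C\log n .$$

Let $q_r=\frac12\sum Z_{uv}^2$, summed over the true pairs of rank $r$, and put $s_r=\beta q_r+\sum_{\operatorname{rank}(v)=r}g_v$. The $q_r$ are independent of each other and of the charges, so
$$\mathbb Ee^{s_1+\dots+s_r}\le(C\log n)^{mr}.$$
Moreover, $s_1,\dots,s_r$ depend on the ordering only through its first $r$ labels.

Call an ordering *admissible* if it is a concatenation of at most $J=1+\lceil2\log n/\log(1+\gamma)\rceil$ increasing sequences. Admissible orderings have at most $\binom nrJ^r\le(enJ/r)^r$ different prefixes of length $r$. By Markov's inequality and a union bound,
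$$s_1+\dots+s_r\le r(L-\log r)\quad\text{for all $r$ and all admissible orderings},\tag{6}$$
except with probability $\sum_{r\ge1}\big((C\log n)^{m+1}n^{-\gamma}\big)^r=o(1)$. The rest of the proof is deterministic, given (6).

*Step 2: ordering by a competitor.* Let $x$ be feasible and different from the truth. From now on, sums over $S$ exclude the true tracks. Put $y_a=1-x_{S_a^*}$, so that $\sum_{S\ni v}x_S=y_a$ for each $v$ labeled $a$.

Round $\max\{y_a,y_{\max}/n^2\}$ up to the nearest number $\bar y_a$ of the form $y_{\max}(1+\gamma)^{-j}$, with $j\ge0$ an integer. Order the labels by decreasing $\bar y$, breaking ties by increasing label. This ordering is admissible, and we now index labels by rank. Define
$$t_r=\frac{\log r}{L}<1,\qquad\hat t_r=\max\{t_r,\tfrac12\},\qquad\phi_r=\frac{1-t_r}{1-\hat t_r}=1+2(\hat t_r-t_r)\in[1,2].$$
As $s_r\ge0$, $\hat t_r$ is nondecreasing and $\phi_r$ is nonincreasing, (6) gives
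$$\sum_{j\le r}\frac{s_j}{1-\hat t_j}\le Lr\phi_r\le L\sum_{j\le r}\phi_j .$$
Summing by parts against the nonincreasing sequence $\bar y$ yields, for large $n$,
$$\sum_r\frac{y_rs_r}{1-\hat t_r}\le L\sum_r\bar y_r\phi_r\le(1+\gamma)^2L\sum_ry_r\phi_r.\tag{7}$$

*Step 3: an inequality for one track.* Suppose that $S$ meets $k\ge2$ ranks and has $\ell_r$ objects of rank $r$. In this step, sums and extrema run over these $k$ ranks. Set
$$\mu_r=\frac{\ell_r(m-\ell_r)}{m-1}\ge1,\qquad\bar t_S=\frac{\sum\mu_r\hat t_r}{\sum\mu_r}\in[\tfrac12,1).$$
Thus $\bar t_S$ is the average of $\hat t$ over the endpoints of the false pairs of $S$. We claim that
$$\frac{\sum t_r-t_{\max}}{\bar t_S}+\sum\frac{\ell_r}m\phi_r\le\sum\mu_r=\frac{2f(S)}{m-1}.\tag{8}$$

Suppose first that $k\ge3$ and $t_{\max}\ge\frac12$. Then $\bar t_S\le t_{\max}$, and $2\ell_r/m\le\mu_r$ because $m-\ell_r\ge2$. Multiplied by $\bar t_S$, the left side of (8) is therefore at most
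$$\sum t_r+\sum\mu_r(\hat t_r-t_r)\le\sum\mu_r\hat t_r=\bar t_S\sum\mu_r.$$

Otherwise $k=2$ or $t_{\max}<\frac12$. The second term of (8) is at most $1+(1-2t_{\min})_+$. Since $\bar t_S\ge\max\{t_{\min},\frac12\}$, we have $t_{\min}/\bar t_S+(1-2t_{\min})_+\le1$. Each of the $k-2$ remaining ratios $t_r/\bar t_S$ is at most $1$. The left side is thus at most $k\le\sum\mu_r$, which proves (8).

*Step 4: the competitor loses.* For a pair $e$, let $x_e$ be the total mass of all tracks, true or not, that contain $e$. The objective at $x$ minus the objective at the truth is
$$\Delta=\sum_{e\text{ false}}x_e\,\eta Z_e-\sum_{e\text{ true}}(1-x_e)(1+\eta Z_e).$$
A true pair of rank $r$ has $0\le1-x_e\le y_r$. Between any two sets the $x_e$ form a doubly stochastic matrix, so for any function $c$ of the label,
$$\sum_{e\text{ true}}(1-x_e)\,c_e=\sum_{uv\text{ false}}x_{uv}\frac{c_u+c_v}2 .$$
Apply $|\eta Z|\le c/2+\eta^2Z^2/(2c)$, with $c=\bar t_S$ on the false pairs of $S$ and $c=1-\hat t_r$ on the true pairs of rank $r$. This gives
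$$\Delta\le\sum_Sx_S\Big[f(S)\Big(-1+\frac{\bar t_S}2+\frac{1-\bar t_S}2\Big)+\frac{\eta^2Q(S)}{\bar t_S}\Big]+\eta^2\sum_r\frac{y_rq_r}{1-\hat t_r}.$$
By (5) and $1/\bar t_S\le2\le1/(1-\hat t_r)$,
$$\Delta\le-\frac12\sum_Sx_Sf(S)+\frac{\eta^2}\beta\Big[\sum_Sx_S\frac{h(S)}{\bar t_S}+\sum_r\frac{y_rs_r}{1-\hat t_r}\Big].$$
Now $h(S)=L(\sum t_r-t_{\max})$ and $\sum_ry_r\phi_r=\sum_Sx_S\sum_r(\ell_r/m)\phi_r$. So (7) and (8) imply
$$\Delta\le\Big(-\frac12+\frac{2(1+\gamma)^3\eta^2\log n}{\beta(m-1)}\Big)\sum_Sx_Sf(S).$$
This is negative, since (2) gives $4\eta^2\log n\le(1-\epsilon)(m-1)$. ■

### 3.2 Drafts from eigenvectors

A GOE matrix is symmetric, with independent centered Gaussian entries of variance $1$ off the diagonal and $2$ on it. Fill each diagonal block $T_{ii}$ with $I_n$ plus $\eta$ times a fresh GOE matrix. With $N=mn$, the full matrix becomes
$$\mathcal T=m\Pi+\eta W,$$
where $W$ is an $N\times N$ GOE matrix and $\Pi$ projects onto the span of the indicators of the true tracks.

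Besides the semicircle law, we use three standard facts [17, 18].

* An $N\times N$ GOE matrix satisfies $\mathbb P(\|W\|\ge2\sqrt N+2t)\le2e^{-t^2}$.
* A $1$-Lipschitz function on the unit sphere of $\mathbb R^k$ is within $t$ of its mean, except with probability $Ce^{-ckt^2}$. For nonnegative functions the same holds with the root mean square.
* (Davis–Kahan) If $\Pi$ is a projector of rank $k$, and $F$ projects onto the $k$ leading eigenvectors of a symmetric matrix $\lambda\Pi+E$ with $\lambda>0$, then $\|F-\Pi\|\le C\|E\|/\lambda$.

Following [1], let $F$ project onto the $n$ leading eigenvectors of $\mathcal T$. Extend each $u\in X_1$ to a track by choosing, in every other set, the object $v$ that maximizes $F_{uv}$.

**Proposition 3.** *If $m\to\infty$, (2) holds and $\eta^2\le(1-\epsilon)m/n$, then for every fixed $\delta>0$ these tracks form a $\delta$-draft whp.*

**Proof.** It suffices to show that whp all choices in $X_2$ are right. Symmetry and Markov's inequality then show that whp at most $\delta m$ sets contain a wrong choice. Write
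$$Y=\frac{\mathcal T}{\eta\sqrt N}=\lambda\Pi+E,\qquad\lambda^2=\frac m{n\eta^2}\ge\max\Big\{\frac1{1-\epsilon},\frac{2\Lambda}n\Big\}.$$
By passing to subsequences, we may assume that $n$ is bounded or tends to infinity.

If $n$ is bounded, then $\lambda\to\infty$. On the event $\|E\|\le3$ we have $\|F-\Pi\|_{\rm F}^2\le Cn/\lambda^2$. By symmetry among the sets, the $(2,1)$ block of $m(F-\Pi)$ has expected squared norm $O(n/\lambda^2)=o(1)$ on this event. The same block of $m\Pi$ is $P(\tau_{21})$, so the claim follows.

Now let $n\to\infty$. We first bound $\alpha=\operatorname{tr}(F\Pi)/n$ from below. Fix $z>2$ such that $g:=(z-\sqrt{z^2-4})/2>\sqrt{1-\epsilon}$. Whp $\|E\|\le1+z/2$, and $R=(zI-E)^{-1}$ satisfies $\operatorname{tr}R/N=g+o(1)$.

Write $\Pi=VV^\top$ with $V^\top V=I_n$, and put $M=V^\top RV$. Given the spectrum of $E$, its eigenvectors are Haar distributed. Thus for each unit vector $y$, the value $y^\top My$ is within $t$ of $\operatorname{tr}R/N$, except with probability $Ce^{-c_zNt^2}$. A $1/4$-net of size $9^n=e^{o(N)}$ gives $\|M-gI\|\to0$ in probability. So whp $\lambda M\succ I$, and every $x=RVy$ with $y\ne0$ satisfies
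$$x^\top(Y-zI)x=y^\top(\lambda M^2-M)y>0.$$
The $n$th largest eigenvalue of $Y$ therefore exceeds $z$. It is also at least $\lambda-\|E\|$, and at most $\operatorname{tr}(FY)/n\le\lambda\alpha+\|E\|$. Hence $\lambda\alpha\ge\max\{z/2-1,\lambda-2-z\}$, and so $\alpha\ge c_\epsilon>0$ whp.

Next we pass to entries. Conjugating $F$ by independent Haar orthogonal maps of the range and kernel of $\Pi$ preserves both its law and $\alpha$. Condition on $F$ and apply such maps. The vector $x=e_u\pm e_v$, for $u\ne v$, becomes $a_1\xi_1+a_2\xi_2$. Here $a_1^2=\|\Pi x\|^2\le4/m$, $a_2^2=2-a_1^2$, and $\xi_1,\xi_2$ are independent uniform unit vectors in the two subspaces.

The mean of $\|F\xi_2\|^2$ is $\alpha'=(1-\alpha)/(m-1)$. For fixed $t\in(0,1)$, except with probability $Ce^{-cnt^2}$,
$$|\xi_1^\top F\xi_1-\alpha|\le t,\qquad|\xi_1^\top F\xi_2|\le\frac t{\sqrt m},\qquad\Big|\|F\xi_2\|-\sqrt{\alpha'}\Big|\le\frac t{\sqrt m}.$$
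The quadratic form at $x$ is then within $Ct/m$ of $\alpha a_1^2+\alpha'a_2^2$. By polarization and a union bound over the $n^2$ pairs $(u,v)\in X_1\times X_2$, whp
$$\big|mF_{uv}-(\alpha-\alpha')\mathbf 1\{uv\text{ true}\}\big|\le Ct$$
for all of them. Since $\alpha'\to0$, a sufficiently small $t$ finishes the proof. ■

### 3.3 Drafts from seeds

Beyond the eigenvalue transition, we guess a few objects of a track and use them to discard most of the other objects.

**Proposition 4.** *Fix $\delta\in(0,1/4)$. If (2) holds and $m$ exceeds a constant depending on $\epsilon$ and $\delta$, then a $\delta$-draft can be found whp in time $(mn)^{O(1)}n^{C_{\epsilon,\delta}(1+H)}$.*

**Proof.** It suffices to list candidate tracks so that each $S_a^*$ differs from some candidate in at most $\epsilon\delta m/32$ sets. Indeed, we may assume $\zeta\le\epsilon\delta/16$. Keep the candidates with $\binom m2-w(S)\le\epsilon\delta m^2/8$. By Proposition 1, the good candidates are kept, and all kept tracks have $d(S)\le\delta m$. Two kept tracks share more than $m/2$ objects exactly when their majority labels agree, so we can select one per label.

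Choose a small constant $\gamma$, then a large constant $A\ge16/\gamma$, and put $k=\lceil A(1+H)\rceil$. If $k>\gamma m$, list all $n^m\le n^{k/\gamma}$ tracks. Otherwise, do the following for each of the $n^k$ seeds $(u_1,\dots,u_k)\in X_1\times\dots\times X_k$.

1. Let $V$ consist of the objects $v$ of the other sets with $\sum_iT_{u_iv}\ge k/2$.
2. Compute a leading eigenvector $\psi$, of norm $\sqrt m$, of the matrix $\mathcal T_V$ obtained by zeroing the rows and columns outside $V$.
3. List the track that maximizes $|\psi_v|$ in each set.

Consider the seed contained in $S_a^*$. The test in step 1 misjudges membership in $S_a^*$ independently for each object, with probability at most
$$p=e^{-k/(8\eta^2)}\le\big[n^{4/m}(2+n\eta^2/m)\big]^{-A/8}.$$
Whp, the following hold simultaneously for all $a$.

* Each true track contains at most $\gamma m$ misjudged objects. The failure probability is at most $n^22^mp^{\gamma m}\le2^{-m}n^{-6}$.
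* $|V|\le m+2Np+\Lambda$. By Chernoff's bound, the failure probability is at most $ne^{-\Lambda}$.
* $\|W_V\|\le2\sqrt{|V|}+2\sqrt\Lambda$. Since $V$ depends only on entries involving a seed object, the failure probability is at most $2ne^{-\Lambda}$.

For large $A$, $m$ and $\Lambda$, these bounds give
$$\frac{\eta^2\|W_V\|^2}{m^2}\le\frac4\Lambda+\frac8m+16\,\frac{pn\eta^2}m\le\frac4\Lambda+\frac8m+16\cdot2^{1-A/8}\le\gamma^2 .$$
The other true tracks contribute to $\mathcal T_V$ a block diagonal signal of norm at most $\gamma m$, and $V$ omits at most $2\gamma m$ objects of $S_a^*$. Writing $\chi$ for the indicator of $S_a^*$, we get $\|\mathcal T_V-\chi\chi^\top\|\le C\sqrt\gamma\,m$.

By Davis–Kahan, $\sum_v(|\psi_v|-\chi_v)^2\le C\gamma m$. Every set in which step 3 errs contributes at least $1/2$ to this sum. For small $\gamma$ there are thus at most $\epsilon\delta m/32$ errors. ■

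### 3.4 From drafts to exact recovery

**Proof of Theorem 2.** For $m\le m_0$, apply Proposition 2. The program has at most $n^{m_0}$ variables.

For $m>m_0$, removing a fold leaves $m'\ge(1-2\delta)m$ sets. This smaller instance satisfies the noise hypotheses with $\epsilon/2$ in place of $\epsilon$, and its value of $H$ is at most twice the original one. Propositions 3 and 4 give the running times, and show that whp all $1/\delta$ drafts are valid.

Tracks from two valid drafts share at least $(1-6\delta)m>m/2$ objects if their labels agree, and at most $2\delta m$ otherwise. The identification step is therefore correct.

Fix a set $X_i$ and condition on a valid draft for its fold. This draft is independent of the blocks involving $X_i$. If an assignment misplaces $t$ objects, its score minus the true score is Gaussian, with mean at most $-t(1-2\delta)m'$. Its variance is at most $2tm'\eta^2$, because different objects of $X_i$ use different noise entries. It is nonnegative with probability at most
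$$\exp\Big(-\frac{t(1-2\delta)^3m}{4\eta^2}\Big)\le e^{-t(1+\epsilon/2)\Lambda/2}.$$
There are at most $n^t$ such assignments, and $t\ge2$. Summing over all sets bounds the error probability by
$$m\sum_{t\ge2}\big(m^{-1/2}e^{-\epsilon\Lambda/4}\big)^t=o(1).\qquad■$$

## 4 Limits of recovery

### 4.1 The statistical limit

**Proof of Theorem 1.** Under the uniform prior, maximum likelihood has the largest success probability of any estimator. By symmetry, its success probability does not depend on the truth. The first claim thus follows from Theorem 2. For the second, it suffices to find whp a partition heavier than the true one.

Exchanging the objects labeled $a$ and $b$ in $X_i$ changes the total weight by
$$-2(m-1)+2\eta\sqrt{m-1}\,G_{i,ab},$$
where $G_{i,ab}$ is standard Gaussian. Counting shared entries shows that the only nonzero correlations between distinct exchanges are:

* $1/4$, for the same set and one common label;
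* $1/(m-1)$, for different sets and two common labels;
* $1/(4(m-1))$, for different sets and one common label.

Let $M=mn^2$ and $t=\sqrt{2\Lambda}$, and let $K$ count the variables $G_{i,ab}$ exceeding $t$. Then $\mathbb EK\ge c/t$. Two standard Gaussians with correlation $r$ both exceed $t$ with probability at most $e^{-t^2/(1+r)}=M^{-2/(1+r)}$. Therefore
$$\mathbb EK^2\le2+mn^3M^{-8/5}+m^2n^2M^{-2+2/m}+m^2n^3M^{-2+2/(4m-3)}\le C,$$
and $\mathbb P(\max G>t)\ge(\mathbb EK)^2/\mathbb EK^2\ge c/t^2$.

Gaussian concentration states that $\mathbb P(|\max G-\mathbb E\max G|\ge s)\le2e^{-s^2/2}$. It forces $\mathbb E\max G\ge t-O(\sqrt{\log t})$, and then $\max G\ge(1-o(1))t$ whp. Since $\sqrt{m-1}/\eta\le t/\sqrt{1+\epsilon}$, whp some exchange increases the weight. ■

### 4.2 The limit for low-degree polynomials

We need a bound on joint cumulants, which we denote by $\kappa$. Estimates of this type for random permutations are due to Féray [19] and Even, Giraud and Verzelen [9]. We give a direct proof based on a formula of Good [20].

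**Proposition 5.** *Let the $\sigma_i$ be independent and uniform. Take $q\ge2$ pairs, with repetitions allowed, involving $k$ distinct objects. Let $I_e$ indicate that pair $e$ is true. Then $|\kappa(I_1,\dots,I_q)|\le q^{Cq}n^{1-k}$.*

**Proof.** Take $q$ independent copies of the labeling and let $\omega=e^{2\pi\mathrm i/q}$. Good's formula is
$$\kappa(I_1,\dots,I_q)=\frac1q\,\mathbb E\,\Xi,\qquad\Xi=\prod_{e=1}^q\sum_{j=1}^q\omega^jI_e^{(j)}.$$
It holds because the joint cumulant of any $r$ factors carries the multiplier $\sum_j\omega^{jr}$, which vanishes for $0<r<q$.

In each copy, generate the labels of the $k$ objects in a fixed order. Each object draws uniform letters from $\{1,\dots,n\}$ until it finds one not taken by an earlier object of its set. The outcome is an array of words, one per object and copy, and each possible array has probability $n^{-\text{total length}}$. Link two objects if some letter occurs in a word of each, not necessarily in the same copy.

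Consider the event that the component of the first object is a given proper subset $U$. Shift the copy indices cyclically for the objects in $U$. Since $U$ and its complement use disjoint letters, this is a probability preserving bijection of the event. If some pair $e$ joins $U$ to its complement, then $\Xi=0$ on the event. Otherwise the shift multiplies $\Xi$ by $\omega^r$, where $0<r<q$ counts the pairs inside $U$. In either case the event contributes nothing to $\mathbb E\Xi$. Hence $|\kappa|\le q^q\,\mathbb P(\text{the link graph is connected})$.

Call a draw a *repeat* if its letter has appeared before, in any word. Every other draw is accepted, so there are at most $qk$ of those, and each draw is a repeat with conditional probability at most $qk/n$. A repeat merges at most two components. Connectivity thus requires $k-1$ repeats among the first $qk+k$ draws, which has probability at most $\big((qk+k)\,qk/n\big)^{k-1}$. Finally, $k\le2q$. ■

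**Proof of Theorem 3.** Schramm and Wein [16, Theorem 2.2] show the following. If one observes $X+Z$, with $Z$ standard Gaussian and independent of $(x,X)$, then every polynomial of degree at most $D$ estimates the scalar $x$ with mean squared error at least
$$\mathbb Ex^2-\sum_{\ell=0}^D\frac1{\ell!}\sum_{i_1,\dots,i_\ell}\kappa(x,X_{i_1},\dots,X_{i_\ell})^2 .$$
Apply this to the observations divided by $\eta$, and sum over the entries $x$ of $P(\tau_{21})$. The error is at least $n-1-\Gamma$, where
$$\Gamma=\sum_G\eta^{-2\ell}\|\kappa_G\|^2 .$$
Here $G$ ranges over loopless multigraphs on $\{1,\dots,m\}$ with a root edge $\{1,2\}$ and $1\le\ell\le D$ further edges, and isolated vertices are ignored. The tensor $\kappa_G$ lists the joint cumulants obtained by choosing one entry of $P(\tau_{ji})$ for each edge $ij$. The norm is Euclidean.

*Vanishing terms.* Suppose that the edges split into two nonempty families sharing at most one vertex, say $c$. The two families of matrices are independent, because the $\sigma_i\sigma_c^{-1}$ with $i\ne c$ are independent. Then $\kappa_G=0$. So a contributing graph is connected and has minimum degree at least two, and any vertex $i\notin\{1,2\}$ of degree two has distinct neighbors $j,k$.

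*Vertices of degree two.* In a suitable orthonormal basis $P=1\oplus\rho$, where $\rho$ is the standard irreducible representation, of dimension $n-1$. Cumulants of order at least two ignore constants, so replacing $P$ by $\rho$ preserves $\|\kappa_G\|$.

Expand the cumulant in moments. A partition that separates the two edges at $i$ contributes zero, since $\mathbb E\rho(\sigma_i)=0$. In all other terms, Schur orthogonality gives
$$\mathbb E_{\sigma_i}\big[\rho(\tau_{ji})_{ab}\,\rho(\tau_{ik})_{cd}\big]=\frac{\mathbf 1\{b=c\}}{n-1}\,\rho(\tau_{jk})_{ad}.$$
Therefore $\|\kappa_G\|^2=\|\kappa_{G'}\|^2/(n-1)$, where $G'$ has the single edge $jk$ in place of the path through $i$.

*Kernels.* Repeating this reduction leaves a graph $K$ with $v$ vertices and $q\ge2$ edges, in which all vertices other than $1$ and $2$ have degree at least three. Put $g=q-v+1\ge1$. From $2q\ge3v-2$ we get $v\le2g$ and $q\le3g-1$.

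An entry of $\kappa_K$ involves $k$ distinct objects for some $v\le k\le2q$, and at most $(2q)^{2q}n^k$ entries have a given $k$. Proposition 5 gives
$$\|\kappa_K\|^2\le q^{Cq}n^{2-v}.$$

*Summation.* Given $g$ and $v$, every contributing $G$ arises from three choices:

1. a kernel on $\{1,\dots,v\}$, in at most $v^{2q}$ ways;
2. the numbers $s_1,\dots,s_{q-1}\ge0$ of vertices inserted in its non-root edges, with sum $s$;
3. the names of the vertices other than $1$ and $2$, in at most $m^{v-2+s}$ ways.

Here $\ell=g+v-2+s$, so $g\le D$. These graphs contribute at most
$$v^{2q}q^{Cq}\,\eta^{-2g}\sum_{s_1,\dots,s_{q-1}}\theta^{\,v-2+s}\le v^{2q}q^{Cq}B^{-g}.$$
Summing over $v\le2g$ gives $\Gamma\le\sum_{g=1}^D\big((2g)^{C_1}/B\big)^g$ for an absolute constant $C_1$. If $B\ge(2D)^{C_1+1}$, the $g$th term is at most $2^{1-g}(2g)^{C_1}/B$, and hence $\Gamma\le C/B$. ■

## 5 Conclusions

Under Gaussian noise, exact multi-way matching has its sharp threshold at $\eta^2=(m-1)/(2\log(mn^2))$, the point at which exchanging two objects in a single set begins to pay. The level $m/n$ found in [1] is instead a barrier for low-degree polynomials when $m\ge n^{1+c}$, and it can be crossed in polynomial time when $m=O(n)$.

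Theorem 3 is unconditional for polynomials, but it is only evidence of hardness for general algorithms, and its degree bound matches the exponent $H$ of Theorem 2 only up to a power and a logarithmic factor. Our thresholds also carry a fixed margin $\epsilon$, so the behavior inside the critical windows remains open.
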